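\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mo}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sk}{\sqrt{\kappa}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Learning Curve of Distributed Stochastic Gradient Methods on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that minimize smooth and strongly convex costs over a network using stochastic gradients. The transient time says when the agents catch up with centralized stochastic gradient descent. We determine the best possible learning curve, both before and after that time. For every agent of every network, finite or infinite, we find the number of iterations needed to reach a given accuracy, up to absolute constant factors. The result covers all accuracies when the costs share a minimizer, and all accuracies above the level of heterogeneity otherwise. The answer is the value of a shortest path problem built from the volume growth of the graph. One anytime method, sending two vectors per link and iteration, attains it for all agents and accuracies at once. The lower bound holds for all randomized methods in high dimension.

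On an infinite vertex-transitive graph, an agent can match a centralized method that has as many samples as could have reached the agent if and only if the graph has polynomial growth. On a regular tree the optimal error after $k$ iterations is only $\exp(-\Theta(\sqrt k))$. For arbitrary heterogeneous costs with condition number $\kappa$, we obtain the optimal transient times of rings, tori, hypercubes and expanders, and show that the shortest transient time among $n$-agent networks of bounded degree is $\Theta(\sk\log^2n)$.
\end{abstract}

\section{Introduction}
Let each agent $i$ in a set $\mathcal N$ of $n$ agents hold a cost function $f_i:\R^p\to\R$. The agents exchange messages along the edges of a graph in order to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x):=\frac1n\sum_{i\in\mathcal N}f_i(x).
\end{equation}
At iteration $k=0,1,\dots$, agent $i$ may query one stochastic gradient $g_i(x_{i,k},\xi_{i,k})$, and then communicates once with its neighbors.

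\begin{assumption}\label{as:noise}
The random elements $\xi_{i,k}$ are independent over all $i$ and $k$. For some $\sigma>0$ and all $i,k,x$,
\[
\E[g_i(x,\xi_{i,k})]=\nabla f_i(x),\qquad \E\norm{g_i(x,\xi_{i,k})-\nabla f_i(x)}^2\le\sigma^2.
\]
\end{assumption}

For $\mu$-strongly convex and $L$-smooth costs, many distributed methods eventually reach the mean square error $\mo(\sigma^2/(n\mu^2k))$ of centralized stochastic gradient descent (SGD). The wait is called the \emph{transient time}. Huang and Pu \cite{HP} reduced it to $\mo(n/(1-\lambda_2))$ with their method EDAS, where $1-\lambda_2$ is the spectral gap of the mixing matrix. They closed by asking for lower bounds that hold for a general class of methods.

The transient time is one point on a learning curve. On a large network a run may end before that point, and on an infinite network the point does not exist. There is nevertheless a natural benchmark at every time. After $k$ iterations, only the samples in the \emph{light cone} of agent $i$ can have influenced it. If there are $N_i(k)$ of them, a centralized method with the same budget has error of order $\sigma^2/(\mu^2N_i(k))$. Can every agent match this benchmark at every time? If not, what is the best it can do?

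We answer both questions. Let $\kappa=L/\mu$, let $d$ be the graph distance, and let $\tau_v(m)$ be the time at which the light cone of agent $v$ first contains $m$ samples. Suppose the solution has norm at most $R$, and define
\begin{equation}\label{eq:Gamma}
\Gamma_i(J):=\min_{\substack{v_1,\dots,v_J\in\mathcal N\\ v_{J+1}=i}}\ \sum_{j=1}^J\Big[\sk\,\tau_{v_j}(m_j)+d(v_j,v_{j+1})\Big],
\qquad m_j:=\frac{4^j\sigma^2}{\sk\,\mu^2R^2}.
\end{equation}
Theorem~\ref{thm:main} shows that agent $i$ needs $\Theta(\Gamma_i(J))$ iterations to come within $2^{-J}R$ of the solution, provided this distance exceeds a constant multiple of the heterogeneity of the costs. In words, the $j$-th halving of the error takes $\sk$ consecutive batches of $m_j$ samples. Each halving may be carried out in a different part of the network, at the price of transporting the result. No method can do substantially better.

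\subsection{Related Work}
Asymptotic network independence was established for costs with a common minimizer in \cite{TCS}. For general costs, the transient time is $\mo(n/(1-\lambda_2)^2)$ for distributed SGD \cite{POP}, $\mo(n/(1-\lambda_2))$ for exact diffusion \cite{HP,YAH}, and $\mo(\sqrt{n/(1-\lambda_2)})$ for the momentum method DSMT \cite{HPN}. Using several gossip rounds per step, Sun and Yuan \cite{SY} match, up to logarithmic factors, the sum of the statistical bound and the deterministic bound of \cite{SBBLM}. See \cite{KAK} for the convex case. Our results show that this sum cannot be attained in general. Table~\ref{tab:time} compares transient times.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Network & EDAS \cite{HP} & DSMT \cite{HPN} & Optimal & Optimal, common minimizer\\ \hline
Ring & $\mo(n^3)$ & $\mo(n^{3/2})$ & $\Theta(\sk\,n\log n)$ & $\Theta(\sk\,n)$\\
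Square torus & $\mo(n^2)$ & $\mo(n)$ & $\Theta(\sqrt{\kappa n}\log n)$ & $\Theta(\sqrt{\kappa n})$\\
Hypercube & $\mo(n\log n)$ & $\mo(\sqrt{n\log n})$ & $\Theta(\sk\log^2n)$ & $\Theta(\sk\log^2n)$\\
Cubic expander & $\mo(n)$ & $\mo(\sqrt n)$ & $\Theta(\sk\log^2n)$ & $\Theta(\sk\log^2n)$\\ \hline
\end{tabular}
\caption{Transient times as $n\to\infty$. The EDAS and DSMT columns hide the dependence on $\kappa$. The last two columns are proved in Sections~\ref{sec:transient} and \ref{sec:examples}.}
\label{tab:time}
\end{table}

Less is known about the period before the transient time. Berthier, Bach and Gaillard \cite{BBG} study it for the averaging problem. Vogels, Hendrikx and Jaggi \cite{VHJ} describe distributed SGD on large and infinite graphs through an effective number of neighbors, and \cite{TKS} gives bounds that use the whole spectrum. These works analyze particular iterations.

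The closest results come from oracle complexity. Woodworth et al.\ \cite{WWSMS} model parallel optimization by a dependency graph of queries and give lower bounds in terms of its depth and size. Woodworth, Bullins, Shamir and Srebro \cite{WBSS} settle intermittent communication up to a logarithmic factor. Tyurin and Richt\'arik \cite{TR} treat arbitrary networks. Their method collects batches around one pivot worker, and they prove it optimal for nonconvex problems among zero-respecting methods, up to a logarithmic factor. Our $\tau_v$ plays the role of their batch collection time. Bandwidth constraints are studied in \cite{T26}.

The lower bounds of \cite{WBSS,TR} use an oracle that reveals the next hidden direction with small probability, as in \cite{ACDFSW}. Among many agents some will be lucky several times in a row, which is a source of logarithmic losses. The main new ingredient here is a convex instance in which each direction must be \emph{estimated} to constant accuracy before anything is learned about the next one. In high dimension, luck does not help with this task. The construction borrows random hidden directions \cite{WS}, smoothing by infimal convolution \cite{GN}, a chain with bounded slopes \cite{WBSS}, and the idea of a wall that hides a direction outside a cone \cite{BJLLS}. Our upper bound combines restarted accelerated SGD \cite{Lan,GL}, distributed batches \cite{DGSX,TR} and a Vitali covering.

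\subsection{Main Contribution}
First, Theorem~\ref{thm:main} identifies $\Gamma_i(J)$ as the complexity of agent $i$. The constants do not depend on the graph, the agent, or any problem parameter. The lower bound allows arbitrary randomized methods with unlimited messages, tailored to one agent and one deadline. The upper bound is achieved for all agents and deadlines by a single method. Theorem~\ref{thm:varying} gives a version for time-varying directed networks that requires no knowledge of the topology.

Second, we answer the question of \cite{HP} under the assumptions of that paper. Theorem~\ref{thm:transient} gives the optimal transient time on the standard networks. Corollary~\ref{cor:gap} shows that the worst case in terms of the spectral gap is $\Theta(\sqrt{\kappa/(1-\lambda_2)}\log^2n)$, for gaps down to order $n^{-2/3}$. It also gives the limit of sparse topology design, as pursued in \cite{Ying,YP}.

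Finally, we decide when the light cone benchmark is attainable on vertex-transitive graphs (Corollary~\ref{cor:dichotomy}), and compute the optimal learning curves of lattices and trees.

\subsection{Notation}
The graph $\mathcal G$ on $\mathcal N$ is undirected and connected, with finite degrees. It may be countably infinite. Let $B_i(r)=\{v:d(i,v)\le r\}$. A pair $s=(i,k)$ is called an \emph{event}. Its \emph{past}, or light cone, is
\[
\cP(i,k):=\{(v,t):0\le t<k,\ d(v,i)\le k-t\}.
\]
If $s'\in\cP(s)$, then $\cP(s')\subset\cP(s)$. We set
\[
N_i(k):=|\cP(i,k)|=\sum_{r=1}^k|B_i(r)|,\qquad \tau_i(m):=\min\{k\ge1:N_i(k)\ge m\}.
\]
Since $|B_i(r)|$ is nondecreasing in $r$,
\begin{equation}\label{eq:tau}
\tau_i(am)\le\lceil a\rceil\,\tau_i(m)\qquad\text{for all }a,m>0.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants whose values may change.

\begin{assumption}\label{as:cost}
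Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge2$. The solution $x^*$ satisfies $\norm{x^*}\le R$ and $\norm{\nabla f_i(x^*)}\le\zeta$ for all $i$. On an infinite graph we take $\zeta=0$, and $x^*$ is the common minimizer.
\end{assumption}

A \emph{method} is any rule under which the query $x_{i,k}$ and the estimate $\hat x_{i,k}$ are measurable functions of a shared random seed and of the stochastic gradients observed in $\cP(i,k)$. It may depend on the graph and on all parameters. The optimal learning curve of agent $i$ is
\[
\cE_i(k):=\sup_{p}\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \E\norm{\hat x_{i,k}-x^*}^2,
\]
where the instances satisfy Assumptions~\ref{as:noise} and \ref{as:cost}. Thus, as in \cite{HP}, guarantees may not depend on the dimension.

Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:analysis} constructs the hard instance. The main results are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

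\section{Algorithm}\label{sec:alg}
We use a standard accelerated step \cite{Lan}. Let $q=\lceil8\sk\rceil$, $\alpha_t=t/(2L)$ and $\Lambda_t=t(t+1)/(4L)$. Step $t\in\{1,\dots,q\}$ maps a state $(x,z)$ to $(x^+,z^+)$ by
\begin{equation}\label{eq:step}
y=\frac{\Lambda_{t-1}x+\alpha_tz}{\Lambda_t},\qquad x^+=y-\frac{\alpha_t^2}{\Lambda_t}\,g,\qquad z^+=z-\alpha_tg,
\end{equation}
where $g$ is a gradient estimate at $y$.

The method works in stages $j=1,2,\dots$, each with its own clusters. Put $r_{v,j}=\tau_v(36m_j)$. For $r=1,2,\dots$ in turn, select a maximal family of balls $B_w(r_{w,j})$ with $r_{w,j}=r$ that are disjoint from each other and from the balls already selected for this stage. The selected balls are the \emph{stage-$j$ clusters}. By maximality, every agent $v$ has a stage-$j$ center $w$ with
\begin{equation}\label{eq:vitali}
r_{w,j}\le r_{v,j},\qquad d(v,w)\le2r_{v,j}.
\end{equation}

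\begin{algo}\label{alg:main}
Every agent keeps a \emph{record}, consisting of a stage number and its estimate $\hat x$. Both are initially zero.
\begin{enumerate}
\item In each iteration an agent sends its record to its neighbors. It adopts the received record of highest stage if that stage exceeds its own. Ties are broken by a fixed rule.
\item When the stage of a stage-$j$ center $w$ first equals $j-1$, the center starts a \emph{run}. It performs steps $1,\dots,q$ of \eqref{eq:step} from the state $(\hat x,\hat x)$.
\item Each step has three phases of $r_{w,j}$ iterations. The point $y$ is sent down a shortest-path tree of the cluster. Every member then draws $r_{w,j}$ stochastic gradients at $y$. Finally these are summed up the tree, and $g$ is their average.
\item An agent takes part in a stage-$j$ run only while its own stage is $j-1$. A run with a missing reply is abandoned. A completed run gives its center the record $(j,x)$, where $(x,z)$ is the final state.
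\end{enumerate}
\end{algo}

Clusters of the same stage are disjoint, so an agent serves at most one run at a time. In each iteration it therefore makes at most one query and sends at most two vectors and a stage number over each link. The schedule depends only on the graph and the parameters, and is not random.

\subsection{Preliminary Analysis}
The first lemma is a known estimate for accelerated SGD \cite{Lan,GL}.

\begin{lemma}\label{lem:agd}
Let $F$ be $\mu$-strongly convex and $L$-smooth with minimizer $x^\circ$. Perform steps $1,\dots,q$ from $(x_0,x_0)$, with conditionally unbiased gradient estimates of conditional variance at most $\sigma^2/(36m_j)$. The final point $x$ satisfies
\[
\E\norm{x-x^\circ}^2\le\tfrac1{16}\E\norm{x_0-x^\circ}^2+\tfrac14\,4^{-j}R^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:agd}.
\end{proof}

\begin{lemma}\label{lem:upper}
Under Assumptions~\ref{as:noise} and \ref{as:cost}, every stage-$j$ record of Algorithm~\ref{alg:main} satisfies
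\[
(\E\norm{\hat x-x^*}^2)^{1/2}\le2^{-j}R+2\zeta/\mu.
\]
Moreover, agent $i$ has stage at least $J$ whenever $k\ge C\Gamma_i(J)$.
\end{lemma}
\begin{proof}
The first claim holds for $j=0$. A stage-$j$ record comes from a completed run that starts at a stage-$(j-1)$ record and uses fresh samples. Each step of the run averages $r_{w,j}|B_w(r_{w,j})|\ge N_w(r_{w,j})\ge36m_j$ samples. The average $F$ of the costs in the cluster has its minimizer within $\zeta/\mu$ of $x^*$. By Lemma~\ref{lem:agd} and induction, the root mean square error is at most
\[
\tfrac14\big(2^{1-j}R+3\zeta/\mu\big)+\tfrac12\,2^{-j}R+\zeta/\mu\le2^{-j}R+2\zeta/\mu.
\]

Let $t_j(v)$ be the first iteration at which $v$ has stage at least $j$. Then $t_0\equiv0$ and
\begin{equation}\label{eq:lip}
t_j(v)\le t_j(v')+d(v,v').
\end{equation}
Consider a stage-$j$ center $w$ that starts a run. By \eqref{eq:lip}, each member has stage at least $j-1$ when the first query point reaches it. Hence either the run is completed in $3qr_{w,j}$ iterations, or some member reaches stage at least $j$ during that time. In both cases
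\[
t_j(w)\le t_{j-1}(w)+(3q+1)r_{w,j}.
\]
This also holds if $w$ skips stage $j-1$. For any agent $v$, relations \eqref{eq:vitali}, \eqref{eq:lip} and \eqref{eq:tau} now give
\[
t_j(v)\le t_{j-1}(v)+(3q+5)r_{v,j}\le t_{j-1}(v)+C\sk\,\tau_v(m_j).
\]
Apply this inequality and \eqref{eq:lip} alternately along a minimizing sequence in \eqref{eq:Gamma}.
\end{proof}

\section{Analysis}\label{sec:analysis}
We now prove the lower bound. The solution of the hard instance consists of hidden directions $u_1,u_2,\dots$ with geometrically decreasing weights. Learning $u_l$ will require about $b_l$ samples, all taken at events that already know $u_{l-1}$, where
\begin{equation}\label{eq:b}
\gamma:=\frac7{\sk},\qquad \rho:=e^{-\gamma},\qquad b_l:=\frac{\sigma^2\rho^{-2(l-1)}}{16\sk\,\mu^2R^2}.
\end{equation}
Accordingly, let $S_0$ be the set of all events, and put
\begin{equation}\label{eq:level}
S_l:=\{s:|\cP(s)\cap S_{l-1}|\ge b_l\},\qquad \ell(s):=\max\{l:s\in S_l\}.
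\end{equation}
We call $\ell(s)$ the \emph{level} of $s$. It is not random. If $\cP(s)$ meets $S_l$, then $s\in S_l$, because pasts are nested. Since $b_l>0$, it follows that $S_l\subset S_{l-1}$, that $\ell(i,k)\le k$, and that $\ell(s')\le\ell(s)$ for $s'\in\cP(s)$.

\subsection{Supporting Lemmas}
We begin with the function that links two consecutive directions. Fix $\eta\in(0,1/2]$ and a dimension $\nu$. For a unit vector $u\in\R^\nu$, let
\[
Q_u:=\{v:\norm v\le1,\ \ip vu\le\eta\},\qquad \phi_u(y):=\max_{v\in Q_u}\ip vy.
\]
Write $\Pi_u$ for the projection onto $Q_u$ and $\Pi$ for the projection onto the unit ball. For unit vectors $u,u'$, define
\begin{align}
\Psi(w,w')&:=\max\big\{\phi_u(w)+\phi_{u'}(w'),\ \ip uw-\ip{u'}{w'}-2\big\},\label{eq:Psi}\\
\psi_{u,u'}(y,y')&:=\min_{w,w'}\Big\{\Psi(w,w')+\tfrac12\norm{y-w}^2+\tfrac12\norm{y'-w'}^2\Big\}.\nonumber
\end{align}
Only the second branch of \eqref{eq:Psi} couples the two directions. The first branch conceals it until $y$ is well aligned with $u$.

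\begin{lemma}\label{lem:link}
The function $\psi=\psi_{u,u'}$ is convex and $1$-smooth, and has the following properties.
\begin{enumerate}
\item[(a)] Both partial gradients have norm at most $1$. The vector $\nabla_y\psi$ is a linear combination of $y$ and $u$, and $\nabla_{y'}\psi$ is a linear combination of $y'$ and $u'$. The coefficients can be chosen as functions of $\norm y$, $\ip yu$, $\norm{y'}$ and $\ip{y'}{u'}$.
\item[(b)] If $|\ip yu|\le\norm y/\sqrt2$, then $\nabla\psi(y,y')=(\Pi_uy,\Pi_{u'}y')$ for every $y'$. If $|\ip yu|\le\eta\norm y$, then also $\Pi_uy=\Pi y$.
\item[(c)] If $\theta'\ge0$, $\theta-\theta'\ge5$ and $\eta(\theta+\theta')\le1$, then $\nabla\psi(\theta u,\theta'u')=(u,-u')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi$ is the Moreau envelope of the convex function $\Psi$. It is therefore convex and $1$-smooth, and $\nabla\psi(y,y')=(y-w,y'-w')\in\partial\Psi(w,w')$ at the proximal point $(w,w')$.

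(a) The norm bound holds because $\Psi$ is $1$-Lipschitz in each argument. The value of $\psi$ is unchanged when one orthogonal map is applied to $(y,u)$ and another to $(y',u')$. Reflections that fix $y$ and $u$ show that $\nabla_y\psi$ lies in their span, and likewise for $y'$. Take the coefficient of $y$ to be zero when $y\in\R u$, and similarly for $y'$. The coefficients are then unique, hence invariant, hence functions of the four listed numbers.

For (b) and (c) we use the following observation. If one branch of \eqref{eq:Psi} attains the maximum at its own proximal point, then that point is also the proximal point of $\Psi$, since $\Psi$ dominates the branch everywhere.

(b) The proximal point of the first branch is $w=y-\Pi_uy$, $w'=y'-\Pi_{u'}y'$. Let $e\perp u$ be a unit vector such that $\ip ey$ is the length of the component of $y$ orthogonal to $u$. The hypothesis gives $\ip{e-u}y\ge0$. Since $e\in Q_u$,
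\[
\phi_u(w)-\ip uw\ge\ip{e-u}{y}-\ip{e-u}{\Pi_uy}\ge-\sqrt2.
\]
Since $-u'\in Q_{u'}$, we also have $\phi_{u'}(w')\ge-\ip{u'}{w'}$. So the first branch attains the maximum. The second statement holds because $\Pi y\in Q_u$ in that case.

(c) The proximal point of the second branch is $((\theta-1)u,(\theta'+1)u')$. At this point the first branch equals $\eta(\theta+\theta')\le1$, and the second equals $\theta-\theta'-4\ge1$.
\end{proof}

We next assemble the links. Let $p=M\nu$ and write $x=(x^1,\dots,x^M)$ with blocks in $\R^\nu$. Put
\[
\theta_l:=R\sqrt{1-\rho^2}\,\rho^{l-1},\qquad \delta_l:=\frac{8\theta_{l+1}}{\kappa(1-\rho)},\qquad \eta:=\frac{\delta_l}{\theta_l+\theta_{l+1}}.
\]
The last ratio does not depend on $l$. Moreover,
\begin{equation}\label{eq:five}
\frac{\theta_l-\theta_{l+1}}{\delta_l}=\frac{\kappa(1-\rho)^2}{8\rho}=\frac\kappa2\sinh^2\frac\gamma2\ge\frac{\kappa\gamma^2}8>5,
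\end{equation}
so $\eta<1/5$. For unit vectors $u_1,\dots,u_M$, define $\psi_0(x)=-\delta_0\ip{u_1}{x^1}$, $\psi_M(x)=\delta_M\ip{u_M}{x^M}$, and
\begin{equation}\label{eq:hard}
\psi_l(x):=\delta_l^2\,\psi_{u_l,u_{l+1}}\Big(\frac{x^l}{\delta_l},\frac{x^{l+1}}{\delta_l}\Big)\quad(1\le l<M),\qquad
f(x):=\frac\mu2\norm x^2+\frac L8\sum_{l=0}^M\psi_l(x).
\end{equation}

\begin{lemma}\label{lem:hard}
The function $f$ is $\mu$-strongly convex and $L$-smooth. Its minimizer is $x^*=(\theta_1u_1,\dots,\theta_Mu_M)$, and $\norm{x^*}\le R$. For every $x$, block $l$ of $\nabla f(x)-\mu x$ has norm at most $\sigma/(2\sqrt{b_l})$.
\end{lemma}
\begin{proof}
Each block appears in two links, so $f$ has smoothness constant at most $\mu+L/4\le L$. By \eqref{eq:five} and Lemma~\ref{lem:link}(c), block $l$ of $\nabla f(x^*)$ equals $[\mu\theta_l-\frac L8(\delta_{l-1}-\delta_l)]u_l=0$. Also $\sum_l\theta_l^2\le R^2$.

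By Lemma~\ref{lem:link}(a), block $l$ of $\nabla f(x)-\mu x$ has norm at most $\frac L8(\delta_{l-1}+\delta_l)=\mu\theta_l\frac{1+\rho}{1-\rho}$. For $\kappa\ge2$ we have $\frac{1+\rho}{1-\rho}=\coth\frac\gamma2\le1+\frac2\gamma\le\sk$. The squared norm is therefore at most
\[
\mu^2R^2\rho^{2(l-1)}(1+\rho)^2\,\frac{1+\rho}{1-\rho}\le4\sk\,\mu^2R^2\rho^{2(l-1)}=\frac{\sigma^2}{4b_l}.\qedhere
\]
\end{proof}

The next lemma says that a direction cannot be estimated from too few noisy samples, even with the help of exact scalar measurements.

\begin{lemma}\label{lem:estimate}
Let $u$ be uniform on the unit sphere of $\R^\nu$, and let $\xi_1,\dots,\xi_r\sim N(0,\frac{\sigma^2}{2\nu}I)$, all independent. For $t=1,\dots,r$, a procedure chooses a vector $y_t$, learns $\ip{y_t}u$, chooses $a_t\in[-A,A]$, and learns $a_tu+\xi_t$. It then chooses $y_{r+1}$. Each choice may depend on everything learned before it. If $2rA^2<\sigma^2$, then
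\[
\mathbb P\big(|\ip{y_{r+1}}u|>\norm{y_{r+1}}/\sqrt2\big)\to0\qquad\text{as }\nu\to\infty,
\]
uniformly over all procedures.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:estimate}.
\end{proof}

\subsection{Preliminary Lower Bounds}
From now on $u_1,\dots,u_{M-1}$ are independent and uniform on the sphere, and $u_M$ is a fixed unit vector. Let $\pi(x)$ be the largest $l<M$ with $|\ip{x^l}{u_l}|>\eta\norm{x^l}$, or $0$ if there is none. The oracle draws independent blocks $\xi^1,\dots,\xi^M\sim N(0,\frac{\sigma^2}{2\nu}I)$ and returns the vector with blocks
\begin{equation}\label{eq:oracle}
g(x,\xi)^l:=\nabla f(x)^l+\mathbf 1\big\{l\in\{\pi(x),\pi(x)+1\}\big\}\,\xi^l.
\end{equation}
At most two blocks receive noise, so Assumption~\ref{as:noise} holds.

\begin{lemma}\label{lem:lower}
Give every agent the cost \eqref{eq:hard} and the oracle \eqref{eq:oracle}. Fix an event $(i,k)$. For all large $M$, and then all large $\nu$, every method satisfies
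\[
\E\norm{\hat x_{i,k}-x^*}^2\ge\tfrac14R^2\rho^{2\ell(i,k)},
\]
where the expectation includes the random directions. In particular, $\cE_i(k)\ge\frac14R^2\rho^{2\ell(i,k)}$.
\end{lemma}
\begin{proof}
Take $M\ge\ell(i,k)+2$. Regard $\hat x_{i,k}$ as the query of the event $(i,k)$, and consider only this event and its finite past. Call the query $x$ of an event of level $\ell$ \emph{good} if
\begin{align}
|\ip{x^{\ell+1}}{u_{\ell+1}}|&\le\norm{x^{\ell+1}}/\sqrt2,\label{eq:G1}\\
|\ip{x^l}{u_l}|&\le\eta\norm{x^l}\qquad\text{for }\ell+2\le l<M.\label{eq:G2}
\end{align}

\textbf{Step 1: a surrogate oracle.} At an event of level $\ell$, the surrogate returns $0$ if \eqref{eq:G1} fails. Otherwise it evaluates \eqref{eq:oracle} with three changes:
\begin{itemize}
\item the gradients of the links $\psi_l$ with $\ell+1\le l<M$ are computed by the formula in Lemma~\ref{lem:link}(b);
\item in these formulas, $\Pi_{u_l}$ is replaced by $\Pi$ for $\ell+2\le l<M$;
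\item the maximum that defines $\pi(x)$ is restricted to $l\le\ell+1$.
\end{itemize}
By Lemma~\ref{lem:link}(b), the surrogate agrees with the true oracle on good queries. Run the method with the surrogate. If all queries of this run are good, then by induction on time it coincides with the true run. It therefore suffices to bound the probability of a bad query in the surrogate run.

A surrogate answer at level $\ell$ does not involve $u_{\ell+2},\dots,u_{M-1}$. Levels in the past of an event do not exceed its own. Hence a query at level $\ell$ is independent of these vectors. By Markov's inequality, it violates \eqref{eq:G2} with probability at most $M/(\eta^2\nu)$.

\textbf{Step 2: what one answer reveals.} Consider a query $x$ at level $\ell$, and write $u=u_{\ell+1}$ and $y=x^{\ell+1}$. Treat $x$, the vectors $u_1,\dots,u_\ell$, and the noise blocks $\xi^l$ with $l\ne\ell+1$ as known. We claim that the surrogate answer is a function of
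\begin{equation}\label{eq:reveal}
\ip yu\quad\text{and}\quad au+\xi^{\ell+1},
\end{equation}
where the scalar $a$ is determined by the known quantities and $\ip yu$, and $|a|\le A:=\sigma/\sqrt{2b_{\ell+1}}$.

The number $\ip yu$ decides whether \eqref{eq:G1} holds and where the noise is placed. If \eqref{eq:G1} fails, take $a=0$. Suppose it holds. By Lemma~\ref{lem:link}(a,b), the blocks other than $\ell+1$ depend on $u$ only through $\ip yu$. Before noise is added, block $\ell+1$ has the form $\mu y+a'y+au$, where $a$ and $a'$ depend on $u$ only through $\ip yu$.

The norm bound in Lemma~\ref{lem:hard} also holds for the surrogate, because the projections have norm at most $1$. Thus $\norm{a'y+au}\le A/\sqrt2$. By \eqref{eq:G1}, the component of $u$ orthogonal to $y$ has length at least $1/\sqrt2$. Hence $|a|\le A$.

This proves the claim when block $\ell+1$ receives noise. If it does not, the restricted index $\pi(x)$ is at most $\ell-1$. Then $\ell\ge1$, and $|\ip{x^l}{u_l}|\le\eta\norm{x^l}$ for $l=\ell$ and $l=\ell+1$. By Lemma~\ref{lem:link}(b), block $\ell+1$ does not involve $u$, and the claim holds with $a=0$.

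\textbf{Step 3: too few answers.} Let $s$ have level $\ell$. Since $s\notin S_{\ell+1}$, its past contains $r<b_{\ell+1}$ events of level $\ell$. All other events in its past have lower level. Their queries and answers involve neither $u_{\ell+1}$ nor the noise of any level-$\ell$ event.

Condition on all randomness except $u_{\ell+1}$ and the blocks $\xi^{\ell+1}$ of these $r$ events, and order the $r$ events by time. By \eqref{eq:reveal}, block $\ell+1$ of the query at $s$ is the output of a procedure as in Lemma~\ref{lem:estimate}, with $2rA^2<\sigma^2$. So the probability that it violates \eqref{eq:G1} tends to zero as $\nu\to\infty$, uniformly over methods.

\textbf{Step 4: conclusion.} There are finitely many events, so for large $\nu$ all queries are good with probability at least $3/4$. In that case, for $\ell(i,k)<l<M$, the distance from $\theta_lu_l$ to the span of $\hat x_{i,k}^l$ is at least $\theta_l/\sqrt2$. Therefore
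\[
\E\norm{\hat x_{i,k}-x^*}^2\ge\frac38\sum_{\ell(i,k)<l<M}\theta_l^2=\frac38R^2\big(\rho^{2\ell(i,k)}-\rho^{2M-2}\big).
\]
For large $M$ this is at least $\frac14R^2\rho^{2\ell(i,k)}$.
\end{proof}

It remains to bound how fast the level can grow.

\begin{lemma}\label{lem:path}
If $(i,k)\in S_\ell$, there are agents $w_0,\dots,w_\ell=i$ such that
\[
k\ge\sum_{l=1}^\ell\max\{\tau_{w_l}(b_l),\,d(w_{l-1},w_l)\}.
\]
\end{lemma}
\begin{proof}
The case $\ell=0$ is trivial. Otherwise let $(w,t)$ be an earliest event of $\cP(i,k)\cap S_{\ell-1}$. This set has at least $b_\ell$ elements, while $\cP(i,k)$ has exactly $N_i(k-t)$ events at times $t$ or later. Hence $k-t\ge\tau_i(b_\ell)$. Also $k-t\ge d(w,i)$. Apply induction to $(w,t)$.
\end{proof}

\section{Main Results}\label{sec:main}
We first combine the two halves of the analysis. We then treat time-varying networks and derive the transient times.

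\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let Assumptions~\ref{as:noise} and \ref{as:cost} hold. For every graph $\mathcal G$, every agent $i$, and every integer $J\ge2$ with $\epsilon:=2^{-J}R\ge4\zeta/\mu$:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} satisfies $\E\norm{\hat x_{i,k}-x^*}^2\le\epsilon^2$ for all $k\ge C\Gamma_i(J)$.
\item[(b)] $\cE_i(k)>\epsilon^2$ for all $k<c\,\Gamma_i(J)$. This holds even if all agents have the same cost and the same oracle.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Repeating $v_J$ in \eqref{eq:Gamma} and using \eqref{eq:tau} gives $\Gamma_i(J+1)\le5\Gamma_i(J)$. By Lemma~\ref{lem:upper}, agent $i$ has stage at least $J+1$ for $k\ge C\Gamma_i(J)$. Its root mean square error is then at most $\epsilon/2+2\zeta/\mu\le\epsilon$.

(b) Let $\ell=\ell(i,k)$. By Lemma~\ref{lem:lower}, it suffices to show that $\frac14R^2\rho^{2\ell}\le\epsilon^2$ implies $k\ge c\,\Gamma_i(J)$. That inequality means $\ell\ge Y:=(J-1)\ln2/\gamma$. Take $w_0,\dots,w_\ell$ from Lemma~\ref{lem:path}, and split $(0,Y]$ into the intervals
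\[
I_j=\big((j-1)Y/J,\ jY/J\big],\qquad j=1,\dots,J.
\]
Each has length at least $\ln2/(2\gamma)\ge c\sk$. For $y\in I_j$ and $l=\lceil y\rceil$, we have $\gamma l\ge(j-2)\ln2$. Since $\rho^2\ge e^{-10}$, definition \eqref{eq:b} gives $b_l\ge c\,m_j$.

Let $v_j$ minimize $\tau_v(m_j)$ over $v\in\{w_{\lceil y\rceil}:y\in I_j\}$. By \eqref{eq:tau},
\[
k\ge\int_0^\ell\tau_{w_{\lceil y\rceil}}(b_{\lceil y\rceil})\,dy\ge c\sk\sum_{j=1}^J\tau_{v_j}(m_j).
\]
The agents $v_1,\dots,v_J$ and $v_{J+1}=i$ occur in this order along $w_0,\dots,w_\ell$. The triangle inequality thus gives $k\ge\sum_jd(v_j,v_{j+1})$. Adding the two bounds completes the proof.
\end{proof}

Now let the network be any fixed sequence of directed graphs with finite in-degrees, one for each iteration. Define $\cP(i,k)$ as the set of earlier events from which information can reach $(i,k)$. The proof of Lemma~\ref{lem:lower} uses only that pasts are finite and nested, so it still applies. For identical costs it is matched by the following method, which knows nothing about the network but uses long messages.

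\begin{algo}\label{alg:flood}
Agents forward everything they know. Each event computes its level $\ell'$ by \eqref{eq:level}, with thresholds $b_l'=36m_{\lceil l/q\rceil}$ in place of $b_l$.
\begin{enumerate}
\item The level-$0$ state is $(0,0)$. For $1\le l\le\ell'$, the event's level-$l$ state is the average of the results of all level-$(l-1)$ events in its past, with $z$ reset to $x$ if $q$ divides $l$.
\item The event applies step $1+(\ell'\bmod q)$ of \eqref{eq:step} to its level-$\ell'$ state, using its own stochastic gradient. The outcome is its \emph{result}.
\item Its estimate is the $x$-component of its level-$q\lfloor\ell'/q\rfloor$ state.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:varying}
Let Assumptions~\ref{as:noise} and \ref{as:cost} hold with $f_i=f$ for all $i$. Write $\cE_i(k;L,\sigma)$ for the optimal learning curve in this class. On every time-varying directed network, and for all $i$ and $k$, Algorithm~\ref{alg:flood} satisfies
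\[
\E\norm{\hat x_{i,k}-x^*}^2\le16\,\cE_i(k;CL,C\sigma).
\]
\end{theorem}
\begin{proof}
Suppose $\ell'(s)\ge l\ge1$. Consider an earliest event of level at least $l$ among $s$ and its past. Its past contains at least $b_l'$ events of level exactly $l-1$, and so does the past of $s$.

States of level $l-1$ depend only on the noise of lower levels. Given that noise, the gradient errors of the level-$(l-1)$ events are independent and centered. A level-$l$ state is therefore, before any reset, an average of exact steps \eqref{eq:step} perturbed by a centered gradient error of variance at most $\sigma^2/b_l'$. The potential $V_t$ in Appendix~\ref{app:agd} is convex. By Jensen's inequality, the proof of Lemma~\ref{lem:agd} applies with $\E V_t$ replaced by its supremum over the states of one level. Induction over the stages gives
\[
\E\norm{\hat x_{i,k}-x^*}^2\le R^2\,4^{-\lfloor\ell'(i,k)/q\rfloor}.
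\]

Now apply Lemma~\ref{lem:lower} with the same $\mu$ and $R$, with condition number $\tilde\kappa=(7q/\ln2)^2\le C\kappa$, and with variance $\tilde\sigma^2=2304\sqrt{\tilde\kappa/\kappa}\,\sigma^2$. For these parameters $\rho=2^{-1/q}$ and
\[
b_l=144\cdot4^{(l-1)/q}\frac{\sigma^2}{\sk\mu^2R^2}\ge b_l'.
\]
Larger thresholds give lower levels. Hence $\cE_i(k;CL,C\sigma)\ge\frac14R^24^{-\ell'(i,k)/q}$, and the result follows.
\end{proof}

\subsection{Transient Time}\label{sec:transient}
We return to a fixed graph with $n$ agents and diameter $D$. In place of Assumption~\ref{as:cost} we use the weaker conditions of \cite{HP}: each $f_i$ is $L$-smooth and only $f$ is required to be $\mu$-strongly convex. We keep $\kappa\ge2$ and $\norm{x^*}\le R$, and put no bound on heterogeneity.

Fix a sufficiently large absolute constant $C_0$. The \emph{optimal transient time} $K_T$ is the least $K\ge1$ such that, in every dimension, some method satisfies
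\begin{equation}\label{eq:KT}
\frac1n\sum_{i\in\mathcal N}\E\norm{\hat x_{i,k}-x^*}^2\le\frac{C_0\sigma^2}{n\mu^2k}\qquad\text{for all }k\ge K\text{ and all instances.}
\end{equation}
Throughout this subsection, $n$ exceeds a threshold that depends only on $\mu,L,\sigma,R$.

\begin{theorem}\label{thm:transient}
Every graph satisfies $K_T\le C\sk\,D\log n$. Conversely, $K_T\ge c\sk\,h\log n$ for every integer $h\ge1$ that satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] $N_v(h-1)\le n^{0.9}$ for all agents $v$;
\item[(ii)] there are two sets $\cA_0,\cA_1$, each of at least $n/4$ agents, at distance at least $h$.
\end{enumerate}
Under (i), the lower bound holds even for identical costs.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} This is the usual minibatch method on a spanning tree. Use the whole network as the only cluster, and let each agent draw $\lceil36m_j/n\rceil$ samples per step. Lemma~\ref{lem:agd} applies with $F=f$. For an absolute constant $C_1$, all agents have mean square error at most $4^{-J}R^2$ from time
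\[
C_1\sk DJ+C_1\frac{4^J\sigma^2}{n\mu^2R^2}
\]
on. Given $k$, choose the largest $J$ for which the second term is at most $k/2$. Then $4^{-J}R^2\le8C_1\sigma^2/(n\mu^2k)$ and $1\le J\le C\log(nk)$. Since $D,\kappa\le n$, the first term is at most $k/2$ once $k\ge C\sk D\log n$.

\textbf{Lower bound under (i).} Let $k=K_T$. One choice of $M$ and $\nu$ in Lemma~\ref{lem:lower} serves all $n$ agents. By \eqref{eq:KT}, some agent has a level $\ell$ with $\frac14R^2\rho^{2\ell}\le C_0\sigma^2/(n\mu^2)$. For large $n$, this gives $2\gamma\ell\ge0.98\ln n$. Also $b_l>n^{0.9}$ whenever $2\gamma l\ge0.92\ln n$. So at least $c\sk\log n$ indices $l\le\ell$ have $\tau_v(b_l)\ge h$ for all $v$. Lemma~\ref{lem:path} gives the claim.

\textbf{Lower bound under (ii).} We split \eqref{eq:hard} in the manner of \cite{AS,SBBLM} and use exact gradients. Read the index of $\cA_l$ modulo $2$. Every agent receives the term $\frac\mu2\norm x^2$. For each $l$, the agents of $\cA_l$ also receive $\frac{nL}{8|\cA_l|}\psi_l$. Links of equal parity act on disjoint blocks, so each $f_i$ is $L$-smooth, and the average cost is \eqref{eq:hard}.

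Define a surrogate as follows. Before time $lh$, it computes the gradient of $\psi_l$, for $1\le l<M$, by Lemma~\ref{lem:link}(b), with $\Pi$ replacing the projections that involve random directions. Then $u_l$ enters the answers only at $\cA_{l-1}$ from time $(l-1)h$ on, and at $\cA_l$ from time $lh$ on. Queries made in $\cA_l$ before time $lh$ are therefore independent of $u_l$ and $u_{l+1}$. By Markov's inequality and Lemma~\ref{lem:link}(b), the surrogate run and the true run agree up to time $k$ with probability tending to one as $\nu\to\infty$.

The surrogate estimates at time $k$ are independent of $u_l$ for $l>\lceil k/h\rceil$. As in Step 4 of Lemma~\ref{lem:lower}, every agent has mean square error at least $\frac14R^2\rho^{2\lceil k/h\rceil}$. Comparison with \eqref{eq:KT} gives $\lceil K_T/h\rceil\ge c\sk\log n$, and the claim follows.
\end{proof}

\begin{corollary}\label{cor:gap}
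The following statements hold.
\begin{enumerate}
\item[(a)] If the graph supports a symmetric stochastic mixing matrix with spectral gap $1-\lambda_2$, then
\[
K_T=\mo\Big(\sqrt{\frac{\kappa}{1-\lambda_2}}\,\log^2n\Big).
\]
This order is attained by cubic expanders whose edges are replaced by paths of length $a$, for any $1\le a\le n^{1/3}$. These graphs have $1-\lambda_2=\Theta(a^{-2})$.
\item[(b)] Let $3\le\Delta\le n$. The smallest $K_T$ among graphs of degree at most $\Delta$ is $\Theta(\sk\log^2n/\log\Delta)$. Time-varying directed networks of in-degree at most $\Delta$ cannot improve this order.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

In particular, no method has iteration complexity
\[
\mo\Big(\frac{\sigma^2}{n\mu^2\epsilon^2}+\sqrt{\frac\kappa{1-\lambda_2}}\log\frac R\epsilon\Big)
\]
on all networks. On a cubic expander with $\epsilon^2=\sigma^2/(n\mu^2)$, this expression is $\mo(\sk\log n)$. The proof under (i) shows that $\Omega(\sk\log^2n)$ iterations are needed. Some logarithmic factor in bounds such as that of \cite{SY} is thus unavoidable.

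\section{Examples}\label{sec:examples}
On a vertex-transitive graph, $\tau_v$ does not depend on $v$. Dropping the agent from the notation, we get
\begin{equation}\label{eq:transitive}
\Gamma(J)=\sk\sum_{j=1}^J\tau(m_j).
\end{equation}

\subsection{Infinite Networks}
On the lattice $\mathbb Z^d$ we have $\tau(m)=\Theta(1+m^{1/(d+1)})$, with constants depending on $d$. The optimal number of iterations for accuracy $\epsilon\le R/4$ is
\[
\Theta\Big(\sk\log\frac R\epsilon+\kappa^{\frac d{2d+2}}\Big(\frac\sigma{\mu\epsilon}\Big)^{\frac2{d+1}}\Big),
\qquad\text{so}\qquad
\cE(k)=\Theta\Big(\frac{\kappa^{d/2}\sigma^2}{\mu^2k^{d+1}}\Big)\quad\text{for large }k.
\]
This is the error of centralized SGD run by the agents within distance $k/\sk$. Messages travel at unit speed, but the set of useful collaborators expands only at speed $1/\sk$.

On the infinite cubic tree, $\tau(m)=\Theta(\log(2+m))$, so $\Gamma(J)=\Theta(\sk J^2)$ for large $J$. Hence
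\[
\cE(k)=\exp\big(-\Theta(\sqrt k/\kappa^{1/4})\big)\qquad\text{for large }k,
\]
although the light cone holds $e^{\Theta(k)}$ samples. These two examples fall on opposite sides of a general dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal G$ be infinite and vertex-transitive, and fix $\mu,L,\sigma,R$. Then $\cE(k)=\mo(1/N(k))$ if and only if $|B(r)|$ is bounded by a polynomial in $r$.
\end{corollary}
\begin{proof}
A connected, locally finite, vertex-transitive graph of polynomial growth satisfies $|B(r)|=\Theta(r^d)$ for some integer $d$. This is a consequence of the theorems of Gromov and Trofimov; see \cite{IS}. The computation for lattices then gives $\cE(k)=\Theta(1/N(k))$.

Conversely, suppose $\cE(k)=\mo(1/N(k))$. By \eqref{eq:tau}, accuracy $2^{-J}R$ is reached in $\mo(\tau(m_J))$ iterations. Theorem~\ref{thm:main}(b) and \eqref{eq:transitive} give a number $A>1$ such that
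\[
\Gamma(J)\le A\sk\,\tau(m_J)=A\big(\Gamma(J)-\Gamma(J-1)\big)\qquad\text{for all }J\ge2.
\]
So $\Gamma(J)$ grows at least exponentially in $J$, and hence so does $\tau(m_J)$. Since $N(\tau(m_J)-1)<m_J=\mo(4^J)$, the function $N$ is polynomially bounded.
\end{proof}

\subsection{Finite Networks}
We now verify Table~\ref{tab:time}. Rings and square tori satisfy condition (ii) of Theorem~\ref{thm:transient} with $h=\Theta(D)$. Cubic expanders have $D=\Theta(\log n)$ and satisfy (i) with $h=\Theta(\log n)$. So do hypercubes, because a ball of radius $D/4$ has at most $n^{0.82}$ vertices. This gives the column ``Optimal'' and the last two entries of the final column.

For a common minimizer on a torus of dimension $d\in\{1,2\}$, we have $\tau(m)=\Theta(1+m^{1/(d+1)}+m/n)$. With $\epsilon=2^{-J}R$, this gives
\[
\Gamma(J)=\Theta\Big(\sk J+\sk\,m_J^{1/(d+1)}+\frac{\sigma^2}{n\mu^2\epsilon^2}\Big).
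\]
All agents have the same level, and the same random instance serves all of them, so Theorem~\ref{thm:main} also holds for the average error in \eqref{eq:KT}. Take $\epsilon^2$ within a factor of four of $C_0\sigma^2/(n\mu^2k)$. The last term is then a small multiple of $k$. Comparing the other two terms with $k$ gives $K_T=\Theta(\sk\,n^{1/d})$ for large $n$.

\section{Conclusions}\label{sec:conclusions}
We have determined, up to absolute constant factors in time, the optimal learning curve of each agent on each network, for all accuracies above the level of heterogeneity. The curve is governed by volume growth and by travel between dense regions. The same construction gives optimal transient times for arbitrary heterogeneous costs on the standard networks.

Below the level of heterogeneity our lower bound remains valid, but we have not determined the exact complexity on general graphs. The lower bound also relies on high dimension and on costs that are assumed only to have Lipschitz gradients. Finally, Algorithm~\ref{alg:main} needs precomputed clusters and Algorithm~\ref{alg:flood} needs long messages. We do not know whether one optimal method can avoid both.

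\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:agd}}\label{app:agd}
Define the convex potential
\[
V_t(x,z):=\Lambda_t\big(F(x)-F(x^\circ)\big)+\tfrac12\norm{z-x^\circ}^2.
\]
Note that $\Lambda_t=\Lambda_{t-1}+\alpha_t$ and $\alpha_t^2/\Lambda_t\le1/L$. First let $g=\nabla F(y)$ in \eqref{eq:step}. Smoothness, convexity and expansion of the square give
\begin{align*}
\Lambda_tF(x^+)&\le\Lambda_tF(y)-\tfrac12\alpha_t^2\norm g^2,\\
\Lambda_tF(y)&\le\Lambda_{t-1}F(x)+\alpha_tF(x^\circ)+\alpha_t\ip g{z-x^\circ},\\
\tfrac12\norm{z^+-x^\circ}^2&=\tfrac12\norm{z-x^\circ}^2-\alpha_t\ip g{z-x^\circ}+\tfrac12\alpha_t^2\norm g^2.
\end{align*}
Their sum is $V_t(x^+,z^+)\le V_{t-1}(x,z)$.

A gradient error $e$ shifts the new state by $-(\alpha_t^2e/\Lambda_t,\alpha_te)$. Suppose $e$ is centered with variance at most $\omega:=\sigma^2/(36m_j)$. By smoothness, at any base point this shift increases the expectation of $V_t$ by at most
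\[
\Big(\frac{L\alpha_t^4}{2\Lambda_t}+\frac{\alpha_t^2}2\Big)\omega\le\alpha_t^2\omega.
\]
Since $\sum_{t\le q}\alpha_t^2\le\alpha_q\Lambda_q$, we obtain
\[
\tfrac\mu2\Lambda_q\,\E\norm{x-x^\circ}^2\le\E V_q\le\tfrac12\E\norm{x_0-x^\circ}^2+\alpha_q\Lambda_q\omega.
\]
Hence $\E\norm{x-x^\circ}^2\le\frac{4\kappa}{q^2}\E\norm{x_0-x^\circ}^2+\frac{q\omega}{\mu L}$. The claim follows from $8\sk\le q\le9\sk$. \qed

\subsection{Proof of Lemma~\ref{lem:estimate}}\label{app:estimate}
We may assume $A>0$. Let $\xi_t',\xi_t''$ be independent copies of the noise, and put $Y_t=Au+\xi_t'$. The vector
\[
(a_t/A)Y_t+\sqrt{1-a_t^2/A^2}\,\xi_t''
\]
has the same conditional law as $a_tu+\xi_t$, given $u$ and the earlier observations. It therefore suffices to treat procedures that receive all $Y_t$ and $\xi_t''$ at the outset and then make only the scalar measurements. We condition on the $\xi_t''$.

Let $Y=\sum_tY_t$, $e_0=Y/\norm Y$ and $\beta=\ip{e_0}u$. If $r=0$, take a fixed unit vector $e_0$. By the law of large numbers, as $\nu\to\infty$,
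\[
\beta^2\to\frac{rA^2}{rA^2+\sigma^2/2}<\frac12\qquad\text{in probability.}
\]
Given $Y_1,\dots,Y_r$, the density of $u$ on the sphere is proportional to $\exp(2\nu A\ip Yu/\sigma^2)$. So, given also $\beta$, the vector $u-\beta e_0$ is uniform on a sphere of radius at most one in $e_0^\perp$.

Apply the Gram--Schmidt process to $e_0,y_1,\dots,y_{r+1}$, choosing a new direction by a fixed rule at any degenerate step. This gives orthonormal vectors $e_0,\dots,e_{r+1}$. For $t\ge1$, the vector $e_t$ is determined by $Y_1,\dots,Y_r$ and $\ip{e_0}u,\dots,\ip{e_{t-1}}u$. By induction, given these quantities, the remaining component of $u$ is uniform on a sphere of radius at most one in a space of dimension $\nu-t$. Hence $\E\ip{e_t}u^2\le1/(\nu-t)$. Finally,
\[
\ip{y_{r+1}}u^2\le\norm{y_{r+1}}^2\Big(\beta^2+\sum_{t=1}^{r+1}\ip{e_t}u^2\Big).
\]
The sum has expectation at most $(r+1)/(\nu-r-1)$, and the law of $\beta$ does not depend on the procedure. Markov's inequality completes the proof. \qed

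\subsection{Proof of Corollary~\ref{cor:gap}}\label{app:gap}
(a) Let $W$ be the mixing matrix. A rescaled Chebyshev polynomial $P$ of degree $\mo(\log n/\sqrt{1-\lambda_2})$ satisfies $P(1)=1$ and $|P|<1/n$ on $[-1,\lambda_2]$. Then $\norm{P(W)-\frac1n\mathbf 1\mathbf 1^\top}<1/n$, so all entries of $P(W)$ are positive and $D\le\deg P$. The upper bound follows from Theorem~\ref{thm:transient}.

In the subdivided expander, $|B_v(r)|\le Ca2^{r/a}$, and so $N_v(r)\le Ca^22^{r/a}$. Since $a^2\le n^{2/3}$, condition (i) holds with $h\ge ca\log n$. Thus $K_T\ge c\sk\,a\log^2n$.

It remains to find the gap when each edge has weight $1/7$. Let $y$ be a function on the vertices, shifted to have mean zero on the original vertices. Let $H$ be the sum of its squared differences over all edges. Expansion and the Cauchy--Schwarz inequality along each path show that the sum of $y^2$ over the original vertices is at most $CaH$. A vertex $v$ on a path with endpoint $w$ satisfies $y_v^2\le2y_w^2+2aH'$, where $H'$ is the part of $H$ on that path. Summing gives $\sum_vy_v^2\le Ca^2H$, so $1-\lambda_2\ge c/a^2$. A tent function on one path gives $1-\lambda_2\le C/a^2$.

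(b) A balanced tree of degree at most $\Delta$ has diameter $\mo(\log n/\log\Delta)$, which gives the upper bound. If all in-degrees are at most $\Delta$, the past of any event contains at most $2(\Delta+1)^r$ events from the last $r$ iterations. By the counting argument of Lemma~\ref{lem:path}, each level with $b_l>n^{0.9}$ takes at least $c\log n/\log\Delta$ iterations, whether or not the network varies. The proof of Theorem~\ref{thm:transient} under (i) shows that $c\sk\log n$ such levels are needed. \qed

\end{document}
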